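\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{Why does the Gompertz goodness-of-fit statistic converge?\\
A short proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fit of lifetime data to the Gompertz family can be assessed with a weighted $L^2$-type test due to Dobler and Ebner. Its calibration rests on their main theorem, which gives the limit null distribution of the test statistic under a triangular array. We give a short and complete proof of this theorem. The key observation is that, after adding a linear term, the underlying process is monotone in both estimated parameters. It therefore suffices to compute one mean and bound one variance at deterministic parameter values, and to apply the central limit theorem for i.i.d.\ elements of a Hilbert space. The weight function only has to be integrable. We also correct the explicit form of the covariance kernel, which as originally printed takes negative values on the diagonal.
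\end{abstract}

\section{Introduction}\label{sec:intro}

The Gompertz law \cite{G1825} describes lifetimes whose hazard rate grows exponentially with age, and it is a standard model in demography and biology. Dobler and Ebner \cite{DE2023} constructed a test of fit to this model from a Stein-type characterisation. Their main result, Theorem~3.1 in \cite{DE2023}, states that the test statistic converges under the null hypothesis to the squared norm of a Gaussian element of a Hilbert space. A proof has to overcome two obstacles. The estimated scale parameter appears inside an indicator function, and the true shape parameter must be allowed to vary with the sample size in order to cover the parametric bootstrap.

The proof in \cite{DE2023} is close to the treatment of the gamma family in \cite{BE2019}. It passes through two auxiliary processes by means of a Taylor expansion, an integral transform, H\"older's inequality and a condition on dilations of the weight function; these calculations are only indicated. A central limit theorem for triangular arrays in Hilbert spaces \cite{CW1998} completes the argument. A similar plan is carried out in \cite{EH2025} for the zeta family, where the summands are smooth in the parameter. General results for non-smooth summands are due to de Wet and Randles \cite{DR1987}; see also \cite{CMO2020}. They concern a fixed underlying distribution and rely on moment bounds for the oscillation of the summands over small balls of parameters. We know of no other proof for the Gompertz statistic.

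The purpose of this article is to show that little of this machinery is needed. As in \cite{DR1987,CMO2020}, we first replace the estimators by deterministic values at a distance of order $n^{-1/2}$ from the truth. The characterisation, applied to the rescaled observations, then removes the indicator from the mean. The return to the estimators needs no further moment bound, because the process is monotone in the parameters up to a linear term. Obtaining uniform from pointwise convergence by monotonicity is a classical device, known from the Glivenko--Cantelli theorem and from the work of Jure\v{c}kov\'a \cite{J1969} on rank statistics; our contribution is to notice that it applies here. Finally, the usual quantile transformation reduces the triangular array to a single i.i.d.\ sequence.

To fix notation, the Gompertz distribution $GO(\eta,b)$ with shape $\eta>0$ and rate $b>0$ has density and distribution function
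\[
f(x;\eta,b)=b\eta\exp(\eta+bx-\eta e^{bx}),\qquad
F(x;\eta,b)=1-\exp(-\eta(e^{bx}-1)),\qquad x\ge0 .
\]
Given independent copies $X_1,\dots,X_n$ of a positive random variable $X$, the hypothesis under test is
\[
H_0:\ X\sim GO(\eta,b)\quad\text{for some }\eta,b>0 .
\]

Section~\ref{sec:char} recalls the characterisation and the test statistic. Section~\ref{sec:limit} states the limit theorem and relates it to the version printed in \cite{DE2023}, and Section~\ref{sec:disc} contains concluding comments. The proofs are in Appendix~\ref{app:proofs}, and the covariance kernel is evaluated in Appendix~\ref{app:kernel}.

\section{Characterisation of the Gompertz law and the test statistic}\label{sec:char}

The test is built on the following fixed point property, which goes back to \cite{BE2021} and is Theorem~2.1 in \cite{DE2023}. We only need its direct half, but Appendix~\ref{app:proofs} proves both halves. We write $x\wedge s=\min\{x,s\}$.

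\begin{theorem}\label{thm:char}
Let $\eta,b>0$. A positive random variable $X$ has the law $GO(\eta,b)$ if and only if
\begin{equation}\label{eq:char}
\PP(X\le s)=\E\big[b(\eta e^{bX}-1)(X\wedge s)\big]\qquad\text{for all }s>0 .
\end{equation}
\end{theorem}

Let $\widehat\eta_n$ and $\widehat b_n$ be estimators of $\eta$ and $b$, that is, positive Borel functions of the sample. As in \cite{DE2023}, multiplying the data by $\beta>0$ is assumed to leave $\widehat\eta_n$ unchanged and to divide $\widehat b_n$ by $\beta$. With
\[
h_s(a,y)=(ae^y-1)(y\wedge s)-\ind\{y\le s\},\qquad a,y,s>0,
\]
the statistic of Dobler and Ebner is
\[
T_n=n\int_0^\infty V_n^2(s)\,w(s)\dd s,\qquad
V_n(s)=\frac1n\sum_{j=1}^n h_s\big(\widehat\eta_n,\widehat b_nX_j\big).
\]
It is scale invariant, so that we may take $b=1$ under $H_0$. Our only requirement on the measurable weight function $w\ge0$ is
\begin{equation}\label{eq:w}
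\int_0^\infty w(s)\dd s<\infty .
\end{equation}
In \cite{DE2023}, the weight is moreover continuous and positive, and it satisfies $\int_0^\infty s^2w(s)\dd s<\infty$ as well as $n\int_0^\infty|w(\widehat b_ns)-w(s)|^3w^{-2}(s)\dd s\cp0$.

\section{Limit null distribution}\label{sec:limit}

We work in the separable Hilbert space $\HH=L^2((0,\infty),w(s)\dd s)$ with norm $\|\cdot\|_\HH$. Fix $\eta>0$ and let $X\sim GO(\eta,1)$. For a positive sequence $\eta_n\to\eta$, let $X_{n,1},\dots,X_{n,n}$ be i.i.d.\ with law $GO(\eta_n,1)$. The estimators, $V_n$ and $T_n$ are from now on computed from this row, and we put
\[
\widehat u_n=(\widehat u_{n,1},\widehat u_{n,2})=\sqrt n\,\big(\widehat\eta_n-\eta_n,\ \widehat b_n-1\big).
\]
The assumptions on the estimators are those of \cite{DE2023}. There are measurable functions $\psi_1,\psi_2$ such that, for any such array and $i=1,2$,
\begin{gather}
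\widehat u_{n,i}=\frac1{\sqrt n}\sum_{j=1}^n\psi_i(X_{n,j},\eta_n)+o_\PP(1),\label{eq:lin}\\
\E[\psi_i(X_{n,1},\eta_n)]=0,\qquad
\E[\psi_i^2(X_{n,1},\eta_n)]<\infty,\qquad
\E[\psi_i^2(X_{n,1},\eta_n)]\to\E[\psi_i^2(X,\eta)].\label{eq:mom}
\end{gather}

\begin{theorem}\label{thm:main}
Under \eqref{eq:w}--\eqref{eq:mom}, we have $\sqrt nV_n\cd\mathcal W$ in $\HH$, and hence
\[
T_n\cd\|\mathcal W\|_\HH^2,\qquad n\to\infty .
\]
Here $\mathcal W$ is the centred Gaussian element of $\HH$ with covariance kernel
\begin{equation}\label{eq:kernel}
\mathcal K_\eta(s,t)=\E\big[(R(s)+r(s))(R(t)+r(t))\big],\qquad s,t>0,
\end{equation}
where $R(s)=h_s(\eta,X)$, $r(s)=\psi_1(X,\eta)d_1(s)+\psi_2(X,\eta)d_2(s)$, and
\[
d_1(s)=\E\big[e^X(X\wedge s)\big],\qquad
d_2(s)=\E\big[(\eta Xe^X+\eta e^X-1)(X\wedge s)\big].
\]
\end{theorem}

\begin{remark}\label{rem:kernel}
The kernel \eqref{eq:kernel} is the one at which the proof in \cite{DE2023} arrives, namely $\lim_n\E[W_{n,1}(s)W_{n,1}(t)]$ in the notation used there. Its subsequent evaluation in \cite{DE2023} contains errors. Write $F=F(\cdot\,;\eta,1)$ and $M_k(s)=\E[X^k\ind\{X\le s\}]$. Appendix~\ref{app:kernel} shows that, for $0<s\le t$,
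\begin{align}
\E[R(s)R(t)]&=st+(1-s)F(s)+s(1-t)F(t)+(2-s)M_1(s)+sM_1(t)+M_2(s),\label{eq:RR}\\
d_1(s)&=\big(s+(1-s)F(s)+M_1(s)\big)/\eta,\label{eq:d1}\\
d_2(s)&=s(1+\E X)+(1-s)F(s)+(2-s)M_1(s)+M_2(s).\label{eq:d2}
\end{align}
In place of these, the statement of Theorem~3.1 in \cite{DE2023} has
\[
(s-2)F(s)+s(1-t)F(t)+2M_1(s)+M_2(s)+M_1(t),
\]
$(1+M_1(s))/\eta$ and $1+\E X+M_1(s)+M_2(s)$, respectively. The first of the three tends to $-\infty$ as $s\to\infty$, uniformly in $t\ge s$. All other terms of the printed kernel stay bounded, since $|R(s)|\le\eta Xe^X+X+1$. Thus the printed expression is not a covariance kernel, and the correction is necessary.
\end{remark}

\begin{remark}\label{rem:seq}
It matters that the sequence $\eta_n\to\eta$ in \eqref{eq:lin} and \eqref{eq:mom} is arbitrary, which is also how the assumptions are used for the bootstrap in \cite{DE2023}. Along one sequence with $\eta_n\ne\eta$, they would not even determine the sign of $\psi_i(\cdot,\eta)$, on which \eqref{eq:kernel} depends. If the $\psi_i$ are continuous, as for maximum likelihood estimation, our proof uses the assumptions only along the given sequence.
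\end{remark}

\section{Discussion and outlook}\label{sec:disc}

The proof of Theorem~\ref{thm:main} involves no Taylor expansion at a random point, no change of variables in the weight, no empirical process theory and no Lindeberg condition. The correction in Remark~\ref{rem:kernel} has no bearing on the practical use of the test, since neither the bootstrap procedure of \cite{DE2023} nor its justification uses the explicit form of the kernel. It would matter for a numerical approximation of the eigenvalues of the covariance operator.

The first two steps of the proof only require $\widehat u_n$ to be bounded in probability. The expansion \eqref{eq:exp} therefore holds for all $\sqrt n$-consistent estimators. We expect the same approach to be useful for other fixed point statistics arising from \cite{BE2021} whose summands are differences of functions monotone in the parameters, but we have not pursued this.

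\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

Apart from basic measure theory and probability, we use two textbook results.
\begin{itemize}
\item \emph{The central limit theorem} (\cite{VW1996}, Section~1.8). If $W_1,W_2,\dots$ are i.i.d.\ centred elements of a separable Hilbert space with $\E\|W_1\|^2<\infty$, then $n^{-1/2}\sum_{j\le n}W_j$ converges in distribution to the centred Gaussian element with the covariance of $W_1$.
\item \emph{The Marcinkiewicz--Zygmund inequality} (\cite{CT1997}, Section~10.3). There is a universal constant $c$ such that $\E(\sum_{j\le m}D_j^2)^{1/2}\le c\,\E|\sum_{j\le m}D_j|$ for all independent centred real random variables $D_1,\dots,D_m$. This is needed only to cover discontinuous $\psi_i$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Put $q(x)=b(\eta e^{bx}-1)$ and $f=f(\cdot\,;\eta,b)$, so that $f'=-qf$. Integration by parts gives $\int_0^\infty(x\wedge s)q(x)f(x)\dd x=\int_0^sf(x)\dd x$, which is \eqref{eq:char} for $X\sim GO(\eta,b)$.

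Conversely, assume \eqref{eq:char}. The expectation in it is then finite, and Fubini's theorem gives $\PP(X\le s)=\int_0^sg(t)\dd t$ with $g(t)=\E[q(X)\ind\{X>t\}]$. So $g$ is a density of $X$, whence $g(t)=\int_t^\infty q(x)g(x)\dd x$ for $t>0$. This shows first that $g$ is continuous and then that $g'=-qg$. Therefore $g/f$ is constant, and the constant is $1$.
\end{proof}

The assumptions and the assertion of Theorem~\ref{thm:main} depend only on the law of each row, so we are free to choose the array. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ standard exponential. Then $X_j^\gamma=\log(1+\xi_j/\gamma)$ has the law $GO(\gamma,1)$, and
\begin{equation}\label{eq:close}
|X_j^\gamma-X_j^\eta|\le|\log(\gamma/\eta)|,\qquad\gamma>0 .
\end{equation}
In what follows, $X_{n,j}=X_j^{\eta_n}$ and $X_j=X_j^\eta$.

\begin{lemma}\label{lem:psi}
For $i=1,2$, we have $\psi_i(X_{n,1},\eta_n)\to\psi_i(X_1,\eta)$ in $L^2(\PP)$.
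\end{lemma}

Convergence in probability together with convergence of the second moments implies convergence in $L^2$. For continuous $\psi_i$, the lemma is thus immediate from \eqref{eq:mom} and \eqref{eq:close}. The case of merely measurable $\psi_i$ does not involve the test statistic and is proved at the end of this appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h(a,y)\in\HH$ denote the function $s\mapsto h_s(a,y)$. For $u\in\R^2$ put $a_n=\eta_n+u_1/\sqrt n$ and $b_n=1+u_2/\sqrt n$. Whenever both are positive, define
\[
Z_n(u)=\frac1{\sqrt n}\sum_{j=1}^n\big[h(a_n,b_nX_{n,j})-h(\eta,X_j)\big].
\]
Then $\sqrt nV_n=n^{-1/2}\sum_{j\le n}h(\eta,X_j)+Z_n(\widehat u_n)$.

\medskip\noindent
\emph{Step 1: for fixed $u$, we have $Z_n(u)\cp u_1d_1+u_2d_2$ in $\HH$.}
Apply \eqref{eq:char} to $X_1\sim GO(\eta,1)$ and to $b_nX_{n,1}\sim GO(\eta_n,1/b_n)$. This gives
\begin{equation}\label{eq:mean}
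\E[Z_n(u)(s)]=\E\Big[\sqrt n\Big\{a_ne^{b_nX_{n,1}}-1-\frac{\eta_ne^{X_{n,1}}-1}{b_n}\Big\}\big((b_nX_{n,1})\wedge s\big)\Big].
\end{equation}
Since the summands of $Z_n(u)$ are i.i.d.,
\begin{equation}\label{eq:var}
\operatorname{Var}\big(Z_n(u)(s)\big)\le\E\Big[\big(h_s(a_n,b_nX_{n,1})-h_s(\eta,X_1)\big)^2\Big].
\end{equation}
The map $(a,b)\mapsto ae^{bx}-1-(\eta_ne^x-1)/b$ vanishes at $(\eta_n,1)$ and has gradient $\big(e^{bx},\,axe^{bx}+(\eta_ne^x-1)/b^2\big)$. By the mean value theorem, the integrand in \eqref{eq:mean} converges almost surely to
\[
\big\{u_1e^{X_1}+u_2(\eta X_1e^{X_1}+\eta e^{X_1}-1)\big\}(X_1\wedge s).
\]
The integrand in \eqref{eq:var} converges to $0$ outside the null event $\{X_1=s\}$. For large $n$ we have $b_n\in[1/2,2]$ and $a_n,\eta_n\in[\eta/2,2\eta]$. As $X_j^\gamma\le\exp(X_j^\gamma)=1+\xi_j/\gamma$, both integrands are then bounded in absolute value by $C(1+\xi_1)^6$, with $C$ independent of $n$ and $s$. By dominated convergence, \eqref{eq:mean} tends to $u_1d_1(s)+u_2d_2(s)$ and \eqref{eq:var} tends to $0$, both boundedly in $s$. In view of \eqref{eq:w}, it follows that $\E\|Z_n(u)-u_1d_1-u_2d_2\|_\HH^2\to0$.

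\medskip\noindent
\emph{Step 2: $u$ may be replaced by $\widehat u_n$.}
The function
\[
h_s(a,y)+y=ae^y(y\wedge s)+\max\{y-s,0\}-\ind\{y\le s\}
\]
is nondecreasing in $a>0$ and in $y>0$. Let $\overline X_n=n^{-1}\sum_{j\le n}X_{n,j}$. Since $n^{-1/2}\sum_{j\le n}b_nX_{n,j}=\sqrt n\,\overline X_n+u_2\overline X_n$, the process
\[
A_n(u)=Z_n(u)+u_2\overline X_n
\]
is, at every $s$, nondecreasing in $u_1$ and in $u_2$. By \eqref{eq:close} and the law of large numbers, $\overline X_n\cp\E X$. Step~1 thus gives $A_n(u)\cp A(u):=u_1d_1+u_2(d_2+\E X)$ for each $u$.

Fix $L,k\in\mathbb N$, and let $n$ be so large that $A_n$ is defined on $[-L,L]^2$. Each $u$ in this square lies in a cell of the finite grid $\Gamma=[-L,L]^2\cap k^{-1}\mathbb Z^2$. If $v$ and $v'$ are the lower left and upper right corners of that cell, then $A_n(v)\le A_n(u)\le A_n(v')$, and so
\[
|A_n(u)-A(u)|\le|A_n(v)-A(u)|+|A_n(v')-A(u)|
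\]
at every $s$. Consequently, for all $u\in[-L,L]^2$,
\[
\|A_n(u)-A(u)\|_\HH\le2\max_{v\in\Gamma}\|A_n(v)-A(v)\|_\HH+\frac2k\big(\|d_1\|_\HH+\|d_2+\E X\|_\HH\big).
\]
The maximum is $o_\PP(1)$, and $\widehat u_n$ is bounded in probability by \eqref{eq:lin} and \eqref{eq:mom}. Letting $n$, $k$ and $L$ tend to infinity, in this order, we obtain $A_n(\widehat u_n)=A(\widehat u_n)+o_\PP(1)$. Subtracting $\widehat u_{n,2}\overline X_n=\widehat u_{n,2}\E X+o_\PP(1)$ yields
\begin{equation}\label{eq:exp}
\sqrt nV_n=\frac1{\sqrt n}\sum_{j=1}^nh(\eta,X_j)+\widehat u_{n,1}d_1+\widehat u_{n,2}d_2+o_\PP(1)\qquad\text{in }\HH .
\end{equation}

\medskip\noindent
\emph{Step 3: the limit.}
For each $n$, the differences $\psi_i(X_{n,j},\eta_n)-\psi_i(X_j,\eta)$, $j\le n$, are i.i.d.\ and centred. Their variance tends to $0$ by Lemma~\ref{lem:psi}. Hence \eqref{eq:lin} remains true with the summands $\psi_i(X_j,\eta)$, and \eqref{eq:exp} becomes
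\[
\sqrt nV_n=\frac1{\sqrt n}\sum_{j=1}^n\big[h(\eta,X_j)+\psi_1(X_j,\eta)d_1+\psi_2(X_j,\eta)d_2\big]+o_\PP(1).
\]
The summands are independent copies of $R+r$, which is centred by \eqref{eq:char} and \eqref{eq:mom}. Moreover $\E\|R+r\|_\HH^2<\infty$, because $|R(s)|\le\eta Xe^X+X+1$ and $d_1,d_2$ are bounded. The central limit theorem gives $\sqrt nV_n\cd\mathcal W$, and the continuous mapping theorem gives the limit of $T_n=\|\sqrt nV_n\|_\HH^2$.
\end{proof}

It remains to prove Lemma~\ref{lem:psi} without continuity. The underlying idea, that asymptotics valid along all sequences force continuity in the parameter, is familiar from uniformly regular estimators; see \cite{BKRW1993}, Chapter~2.

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Fix $i$ and put $D_j(\gamma)=\psi_i(X_j^\gamma,\gamma)-\psi_i(X_j^\eta,\eta)$. Since the second moments converge, it suffices to show that $\E|D_1(\eta_n)|\to0$. Let $U_m(\gamma)$ be the $i$th component of $\sqrt m(\widehat\eta_m-\gamma,\widehat b_m-1)$, computed from $\mathbf X^\gamma=(X_1^\gamma,\dots,X_m^\gamma)$.

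For fixed $m$, we have $U_m(\gamma)\cp U_m(\eta)$ as $\gamma\to\eta$. Indeed, given $\varepsilon>0$, Lusin's theorem provides a compact set $K\subset(0,\infty)^m$ with $\PP(\mathbf X^\eta\in K)>1-\varepsilon$ such that the restrictions of the estimators to $K$ are uniformly continuous. By Scheff\'e's lemma, $\PP(\mathbf X^\gamma\in K)>1-\varepsilon$ for $\gamma$ near $\eta$. Together with \eqref{eq:close}, this gives $\PP(|U_m(\gamma)-U_m(\eta)|>\varepsilon)\le2\varepsilon$ for $\gamma$ near $\eta$.

Suppose now that $\E|D_1(\eta_n)|\ge\delta>0$ along a subsequence. By the previous paragraph, we can pick $\gamma_1,\gamma_2,\dots$ among the $\eta_n$ of this subsequence such that $\gamma_m\to\eta$ and $U_m(\gamma_m)-U_m(\eta)\cp0$. Subtracting the representations \eqref{eq:lin} for $(\gamma_m)$ and for the constant sequence gives
\[
S_m:=\frac1{\sqrt m}\sum_{j=1}^mD_j(\gamma_m)\cp0 .
\]
By \eqref{eq:mom}, $(S_m)$ is bounded in $L^2$, so $\E|S_m|\to0$. The Cauchy--Schwarz and Marcinkiewicz--Zygmund inequalities lead to the contradiction
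\[
\delta\le\E\Big[\frac1m\sum_{j=1}^m|D_j(\gamma_m)|\Big]
\le\E\Big[\Big(\frac1m\sum_{j=1}^mD_j^2(\gamma_m)\Big)^{1/2}\Big]\le c\,\E|S_m|\to0 .\qedhere
\]
\end{proof}

\section{More details on the covariance kernel}\label{app:kernel}

We verify \eqref{eq:RR}--\eqref{eq:d2}. Let $q(x)=\eta e^x-1$ and $m_s(x)=x\wedge s$, and abbreviate $\E[g(X)]$ to $\E[g]$. Suppose that $g$ is locally absolutely continuous with $g(0)=0$, and that $g$ and $g'$ grow at most exponentially. Integration by parts and $q'=q+1$ give
\begin{equation}\label{eq:ibp}
\E[qg]=\E[g'],\qquad \E[q'g]=\E[g+g'] .
\end{equation}
Taking $g(x)=m_s(x)$ and $g(x)=xm_s(x)$, we find
\[
\eta d_1(s)=\E[m_s]+F(s),\qquad
d_2(s)=F(s)+\E[X(X\wedge s)]+\E[m_s]+M_1(s).
\]
Since $\E[m_s]=M_1(s)+s(1-F(s))$ and $\E[X(X\wedge s)]=M_2(s)+s(\E X-M_1(s))$, formulae \eqref{eq:d1} and \eqref{eq:d2} follow.

Next let $s\le t$ and $p=m_sm_t$. Almost surely $R(s)=(qm_s-m_s')(X)$, so that $\E[R(s)R(t)]=\E[q^2p-qp']+F(s)$. Using \eqref{eq:ibp} with $g=qp$ and then with $g=p$, we obtain
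\[
\E[R(s)R(t)]=F(s)+\E[q'p]=F(s)+\E[p]+\E[p'] .
\]
Inserting
\[
\E[p]=M_2(s)+s\big(M_1(t)-M_1(s)\big)+st\big(1-F(t)\big),\qquad
\E[p']=2M_1(s)+s\big(F(t)-F(s)\big)
\]
gives \eqref{eq:RR}.

\end{document}
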